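# A 2.84-Approximation for Scheduling Co-flows with Release Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A communication stage of a data-parallel application ends only when its last transfer ends. Co-flow scheduling captures this on a switch with unit-capacity ports and slotted time. We study the offline problem with integer release times, where the goal is to minimize the total weighted completion time. Ahmadi, Khuller, Purohit and Yang gave a 5-approximation. The best previous ratio is $1821/575\approx 3.17$, due to Cherniavskii et al. For every fixed $\varepsilon>0$, we give a deterministic, LP-based $(\frac{17}{6}+\varepsilon)$-approximation, and in particular a 2.84-approximation. A variant finishes every individual co-flow within $3+\varepsilon$ times its LP value. Both results rest on a rounding theorem that assigns flows to blocks of time and lets each port choose for itself which blocks to fill.

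**Keywords:** Co-flow scheduling, Release times, Iterated rounding

## 1 Introduction

Cluster applications repeatedly exchange large amounts of data between machines, and the next round of computation waits for the whole exchange. Chowdhury and Stoica [5] proposed treating such an exchange as one job, called a *co-flow*.

The network is a switch with $m$ input ports and $m$ output ports. Co-flow $j$ has a weight $w_j\ge 0$, an integer release time $r_j\ge0$, and a nonzero matrix of nonnegative integers $d^j_{io}$. It must send $d^j_{io}$ units from input $i$ to output $o$. Time consists of slots $1,2,\dots$, and the units sent in one slot must form a matching between the ports. Co-flow $j$ may use only slots $t>r_j$, and its completion time is the last slot it uses. We minimize the weighted sum of completion times and write $OPT$ for the optimum. All numbers may be given in binary.

### 1.1 Related Work

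Qiu, Stein and Zhong [10] gave the first constant-factor approximations. Ahmadi, Khuller, Purohit and Yang [1] obtained the ratios 5 with release times and 4 without them, using a combinatorial algorithm. Shafiee and Ghaderi [14] and Fukunaga [6] reached the same ratios by LP rounding. The problem contains concurrent open shop, so every ratio below 2 is NP-hard [13].

Rohwedder and Schnaars [12] improved the two ratios to 4.36 and $140/41$. They start from the fractionally feasible deadlines of Im et al. [8] and assign flows to blocks of time by iterated rounding in the style of Beck and Fiala [2]. Cherniavskii et al. [3] sharpened this rounding and handled release times by list edge coloring. Their ratios are $1821/575\approx3.17$ with release times and $58/21\approx 2.762$ without them.

### 1.2 Our Contributions

**Theorem 1.** *For every fixed $\varepsilon>0$, co-flow scheduling with release times has a deterministic, polynomial time $(\frac{17}{6}+\varepsilon)$-approximation algorithm. In particular, it has a 2.84-approximation algorithm.*

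Our relaxation has a variable $C_j$ for each co-flow. The second result bounds all completion times simultaneously.

**Theorem 2.** *For every fixed $\varepsilon>0$, a deterministic, polynomial time algorithm turns any feasible solution of the polynomial-size relaxation $\mathbf{LP_2}$ (Appendix B.2) into a schedule that respects release times and completes every co-flow $j$ by time $(3+\varepsilon)C_j$.*

Theorem 2 gives a $(3+\varepsilon)$-approximation for every monotone norm of the completion times that can be minimized over $\mathbf{LP_2}$ in polynomial time. One example is the sum of the $k$ largest weighted completion times.

Unlike the algorithm of [1], ours solves linear programs. We do not improve the ratio $58/21$ for instances without release times.

### 1.3 Connection to Earlier Rounding Theorems

Suppose that flows are fractionally assigned to blocks of time. It is known that the assignment can be rounded if every port has one spare unit of capacity in every block [9,3]. Cherniavskii et al. [3, Theorem 4] showed that one designated block, the same for all ports, needs no spare unit.

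Our Theorem 3 extends this in two ways. First, each port may choose its own exceptional block, or divide the exception fractionally among several blocks. Second, one additional slot can be filled completely, provided that the flows using it have only one alternative. The proof builds on the port-by-port count of [3]. It also uses a device from [12], which moves one constraint into the objective.

Two more ideas come from [12,3]: taking the best of several schedules and analyzing their average, and reserving slot 1 for the most urgent flows. The weights in Lemma 2 are an averaged form of the random stretching used in [11,8].

## 2 Preliminaries

A *flow* $f$ is a triple $(i,o,j)$ with demand $d_f=d^j_{io}>0$. We write $r_f$ and $C_f$ for the values belonging to its co-flow, and $\delta(v)$ for the set of flows at port $v$. Let $z_+=\max\{z,0\}$.

### 2.1 Scheduling a Single Block

We use the algorithmic form of Kőnig's edge coloring theorem.

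**Lemma 1 ([7,10]).** *A bipartite multigraph of maximum degree $\Delta$ can be scheduled in $\Delta$ slots. The schedule, written as a list of matchings with repetition counts, can be found in polynomial time even if edge multiplicities are given in binary.*

### 2.2 Linear Programming Relaxation

Let $H=8+\max_j r_j+\sum_f d_f$. Empty slots after the last release time can be deleted, so it suffices to consider schedules that end by time $H$. The variable $x_{f,t}\ge 0$ is the fraction of flow $f$ sent in slot $t\le H$.

$$
\begin{aligned}
\mathbf{LP_1}:\quad \min \sum_j w_jC_j\quad\text{subject to}\quad
&\textstyle\sum_t x_{f,t}=1,\qquad \sum_t t\,x_{f,t}\le C_f &&\forall f,\\
&\textstyle\sum_{f\in\delta(v)}d_f\,x_{f,t}\le 1&&\forall v,t,\\
&x_{f,t}=0&&\forall f,\ \forall t\le r_f .
\end{aligned}
$$

Every such schedule gives a feasible solution whose $C_j$ are its completion times. Hence the LP optimum is at most $OPT$. Every feasible solution has $C_j\ge r_j+1$, and we may assume that $C_j\le H$. Appendix B.2 replaces $\mathbf{LP_1}$ by a program of polynomial size.

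Fix a feasible solution. For a function $\rho\ge 0$ on the positive integers, put
$$\langle\rho,f\rangle=\sum_t\rho(t)\,x_{f,t},\qquad |\rho|=\sum_t\rho(t).$$
We write $\rho=(\rho(1),\rho(2),\dots)$ and omit trailing zeros. The constraints give two facts. For every port $v$,
$$\sum_{f\in\delta(v)}d_f\langle\rho,f\rangle\le|\rho|. \tag{1}$$
For every affine, nonincreasing function $h$ with $h\le\rho$ on the positive integers,
$$\langle\rho,f\rangle\ge h(C_f). \tag{2}$$

**Lemma 2.** *For an integer $T\ge2$, let $\rho_T(t)=2(T-t)_+/(T-1)$. Then $|\rho_T|=T$, and $\rho_T\le\rho_{T'}$ whenever $T\le T'$. If $2C_f\le T+1$, then $\langle\rho_T,f\rangle\ge1$.*

*Proof.* The first claim follows by summation. The second follows from $\rho_T(t)=\big(2-2\frac{t-1}{T-1}\big)_+$. For the third, apply (2) with $h(t)=2(T-t)/(T-1)$. ∎

We call $\ell_j=2C_j\ge 2$ the *level* of co-flow $j$ and of its flows.

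## 3 High Level Ideas

Choose integers $T_2<T_3<\cdots$, and let block $b$ serve the fraction $\langle\rho_{T_b}-\rho_{T_{b-1}},f\rangle$ of each flow $f$. By (1), this puts load at most $T_b-T_{b-1}$ on every port. By Lemma 2, all flows of level at most $T_b+1$ are fully served by the end of block $b$. Rounding costs one spare slot per block, with a single exception.

Each spare slot delays all later co-flows, so the early blocks should be fairly long. Release times work against this. A long block draws on LP slots whose flows may not be released when the block starts. If we postpone these flows to the next block, then some ports are full in the first block and others are full in the second. One designated block cannot serve both kinds of port.

However, a port only gains load in the second block by losing it in the first. The two blocks together still have one spare unit at every port, and we show that this is enough.

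We can also start the first block at slot 2, when more flows have been released. Slot 1 can then be given to flows that are due in the first block, with no further rounding loss.

These options lead to five ways of opening a schedule. Each is good fo some levels and poor for others. We continue them in a staggered way to get twelve schedules, in which a co-flow of level $\ell$ has average completion time at most $17\ell/12$.

## 4 Approximation Algorithm for Co-flow Scheduling with Release Times

We first state the rounding theorem. We then construct fractional assignments that satisfy its hypotheses, and finally average the resulting schedules.

###4.1 Rounding an assignment to blocks

Let $G$ be a bipartite multigraph, and let the blocks be $0,1,\dots,B$. A *fractional assignment* $y$ has $y_{e,b}\ge0$ and $\sum_b y_{e,b}=1$ for each edge $e$. Its *loads* are $\lambda_{v,b}(y)=\sum_{e\in\delta(v)}y_{e,b}$.

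**Theorem 3.** *Let $\kappa_{v,b}$ be integers, for all vertices $v$ and blocks $b\ge1$. Suppose that a rational fractional assignment $y$ satisfies:*

*(a) $\lambda_{v,0}(y)\le1$ for every $v$, and $y_{e,0}+y_{e,1}=1$ whenever $y_{e,0}>0$;*

*(b) $\sum_{b\ge1}\big(\lambda_{v,b}(y)-\kappa_{v,b}+1\big)_+\le1$ for every $v$.*

*Then in polynomial time we can assign each edge $e$ to a block $b$ with $y_{e,b}>0$, so that block 0 is a matching and each vertex $v$ has degree at most $\kappa_{v,b}$ in each block $b\ge1$.*

*Proof.* See Appendix A.

Condition (b) is equivalent to
$$\sum_{b\in S}\lambda_{v,b}\le\sum_{b\in S}\kappa_{v,b}-|S|+1\quad\text{for every nonempty set }S\text{ of blocks }b\ge 1. \tag{3}$$
A block with $\lambda_{v,b}\le\kappa_{v,b}-1$ contributes nothing to (b), so it can be left out when checking (3).

We apply the theorem with one edge for each unit of demand. Appendix B.3 handles demands given in binary.

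### 4.2 Algorithm for Scheduling According to a Plan

A *plan* consists of block end times $R_0<R_1<\cdots$ and thresholds $\theta_1<\theta_2<\cdots$. Here $R_0\in\{0,1\}$. Block 0 is slot 1 if $R_0=1$, and it is empty otherwise. For $b\ge1$, block $b$ consists of the $\kappa_b=R_b-R_{b-1}$ slots in $(R_{b-1},R_b]$. For $b\ge2$, we have $\theta_b=T_b+1$ for an integer $T_b$.

Every plan begins with one of the *openings* in Table 1. An opening also specifies two functions: $u$ for flows that are due in block 1, and $g$ for later flows. Openings III and IV have the additional threshold $\theta_0=3$.

| Opening | $R_0$ | $R_1$ | $\theta_1$ | $u$ | $g$ | $T_2$ | $R_2$ |
|---|---|---|---|---|---|---|---|
| I | 0 | 3 | $4$ | $(2,1)$ | $(2)$ | 5 | 6 |
| II | 0 | 3 | $11/3$ | $(2,1)$ | $(2)$ | 6 | 7 |
| III | 1 | 5 | $5$ | $(2,\frac43,\frac23)$ | $(2,1)$ | 6 | 8 |
| IV | 1 | 5 | $5$ | $(2,\frac43,\frac23)$ | $(2,1)$ | 7 | 9 |
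| V | 1 | 5 | $28/5$ | $(\frac32,\frac53,\frac56)$ | $(\frac32,\frac32)$ | 7 | 9 |

**Table 1.** The five openings.

In every row, $g(t)=0$ for $t>R_0+1$, and
$$g\le u\le\rho_{T_2},\qquad |u|=\kappa_1,\qquad |g|=\kappa_1-1,\qquad T_2=\kappa_1+\kappa_2-1. \tag{4}$$

For the blocks $b\ge3$, we require
$$T_b\ge T_{b-1}+2,\qquad \kappa_b\ge T_b-T_{b-1}+1,\qquad T_b\le R_{b-1}+2. \tag{5}$$
The last inequality also holds for $b=2$ in every opening except II.

A *step of size $s$* appends a block with $T_b=T_{b-1}+s$ and $R_b=R_{b-1}+s+1$. Every opening has $R_2\ge T_2+1$, and each step increases $R_b-T_b$. Therefore any sequence of steps of sizes 2 and 3 satisfies (5).

The *class* of a flow of level $\ell$ is the least $b$ with $\ell<\theta_b$. Class 0 exists only in openings III and IV. We write $R(\ell)=R_b$ for this $b$. We use blocks up to the largest class that occurs, and at least up to block 3.

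**The fractional assignment.** We define $y_{f,b}$ according to the class of $f$.

- *Class 0.* Set $y_{f,0}=1$.
- *Class 1.* In opening V, set $y_{f,0}=x_{f,1}$ and $y_{f,1}=1-x_{f,1}$. In the other openings, set $y_{f,1}=1$.
- *Class $c\ge2$.* Make the following *offers* to $f$:
$$\langle g,f\rangle\ \text{ in block 1},\qquad \langle\rho_{T_2}-g,f\rangle\ \text{ in block 2},\qquad \langle\rho_{T_b}-\rho_{T_{b-1}},f\rangle\ \text{ in block }b\ \ (3\le b\le c).$$
The offers are nonnegative and add up to $\langle\rho_{T_c},f\rangle\ge1$. Let $y_{f,\cdot}$ be the offers scaled to have sum 1.

There is one exception. In opening II, if $r_f\ge4$, we move the offer for block 2 to block 3 before scaling. Such a flow has level at least 10, so its class is at least 3. The amount moved is $\langle\rho_6-g,f\rangle=\frac25x_{f,5}$.

> **Algorithm 1: Scheduling according to a plan**
> 1. Compute the fractional assignment $y$.
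> 2. Round it by Theorem 3 with $\kappa_{v,b}=\kappa_b$.
> 3. Schedule each block in its own slots by Lemma 1.

### 4.3 Analysis

**Analyzing a Single Plan.** We check the release times first and the loads second.

**Lemma 3.** *If $y_{f,b}>0$, then $b$ is at most the class of $f$, and $f$ is released by the start of block $b$. Moreover, every flow of class 1 has $y_{f,1}\le\langle u,f\rangle$.*

*Proof.* The bound on $b$ holds by construction. Recall that $r_f\le C_f-1$.

A flow of class 0 has $C_f<3/2$, so $r_f=0$. A flow of class 1 has $C_f<2$ in openings I and II, and $C_f<3$ in the others. Hence $r_f\le R_0$. If it uses block 0, then $x_{f,1}>0$ and so $r_f=0$.

Now let $f$ have class at least 2. A positive offer in block 1 requires $x_{f,t}>0$ for some $t\le R_0+1$, so $r_f\le R_0$. A positive offer of the regular form in block $b\ge2$ requires $x_{f,t}>0$ for some $t\le T_b-1$, so $r_f\le T_b-2$. This is at most $R_{b-1}$, except for block 2 of opening II. There the remaining flows have $r_f\le3=R_1$, and a moved offer is positive only if $r_f=4\le R_2$.

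For the last claim, note that $u=\rho_3$ in openings I and II, and $u=\rho_4$ in openings III and IV. In these cases Lemma 2 gives $\langle u,f\rangle\ge1$. In opening V, we have $u+(1)=(\frac52,\frac53,\frac56)$, which is the function $\frac56(4-t)_+$. Since $C_f<14/5$, inequality (2) gives $x_{f,1}+\langle u,f\rangle\ge1$. ∎

**Lemma 4.** *The assignment $y$ satisfies conditions (a) and (b) of Theorem 3.*

*Proof.* Fix a port $v$ and write $\lambda_b=\sum_{f\in\delta(v)}d_fy_{f,b}$.

*Condition (a).* In opening V, $\lambda_0\le1$ is the capacity constraint of LP slot 1. In openings III and IV, every flow of class 0 has $x_{f,1}\ge2-C_f>\frac12$. The total demand of these flows at $v$ is therefore an integer below 2. The second part of (a) holds by construction.

*Condition (b), blocks 1 and 2.* By Lemma 3 and (4), every flow satisfies
$$y_{f,1}\le\langle u,f\rangle,\qquad y_{f,2}\le\langle\rho_{T_2}-g,f\rangle,\qquad y_{f,1}+y_{f,2}\le\langle\rho_{T_2},f\rangle .$$
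By (1) and (4), it follows that
$$\lambda_1\le\kappa_1,\qquad \lambda_2\le\kappa_2,\qquad \lambda_1+\lambda_2\le\kappa_1+\kappa_2-1 .$$
This proves (3) for $S\subseteq\{1,2\}$.

Every block $b\ge3$ has $\lambda_b\le T_b-T_{b-1}\le\kappa_b-1$, apart from block 3 of opening II. So only that block remains.

*Condition (b), block 3 of opening II.* Here $\kappa_1=3$, $\kappa_2=4$ and $T_2=6$. Put $s=T_3-6$, so that $2\le s\le\kappa_3-1$. The moved offers add at most $\frac25$ to $\lambda_3$, and they do not change the combined offer of blocks 2 and 3. Thus (1) gives
$$\lambda_3\le s+\tfrac25,\qquad \lambda_2+\lambda_3\le 4+s,\qquad \lambda_1+\lambda_2+\lambda_3\le 6+s .$$
These bounds imply (3) for $S=\{3\}$, $\{2,3\}$ and $\{1,2,3\}$. For $S=\{1,3\}$, it suffices to prove $\lambda_1+\lambda_3\le3+s$.

Let $n$ be the total demand of the class 1 flows at $v$, and let $a_t=\sum d_fx_{f,t}$, summed over these flows. Put $\varphi=g+\rho_{T_3}-\rho_6\ge0$. Then
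$$|\varphi|=2+s,\qquad\varphi(1)=2,\qquad\varphi(2)\ge\rho_8(2)-\rho_6(2)=\tfrac4{35}.$$
Every flow of class at least 2 has $y_{f,1}+y_{f,3}\le\langle\varphi,f\rangle+\frac25x_{f,5}$. Applying (1) and subtracting the terms of the class 1 flows, we get
$$\lambda_1+\lambda_3\le n+(2+s)-\big(2a_1+\tfrac4{35}a_2\big)+\tfrac25 .$$
It remains to show that
$$2a_1+\tfrac4{35}a_2\ge n-\tfrac35. \tag{6}$$

Flows of class 1 have $C_f<11/6$. Applying (2) with $h(t)=2-t$ and with $h(t)=3-t$ gives
$$a_1\ge n/6,\qquad 2a_1+a_2\ge 7n/6 .$$
Since $a_1,a_2\le1$, the integer $n$ is at most 2. For $n=0$, inequality (6) is trivial. For $n=1$,
$$2a_1+\tfrac4{35}a_2=\tfrac4{35}(2a_1+a_2)+\tfrac{62}{35}a_1\ge\tfrac{4}{35}\cdot\tfrac76+\tfrac{62}{35}\cdot\tfrac16=\tfrac37>\tfrac25 .$$
For $n=2$,
$$2a_1+\tfrac4{35}a_2=(2a_1+a_2)-\tfrac{31}{35}a_2\ge\tfrac73-\tfrac{31}{35}=\tfrac{152}{105}>\tfrac75 .\qquad ∎$$

Lemmas 1, 3 and 4 and Theorem 3 together give the following.

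**Corollary 1.** *For every plan, Algorithm 1 returns a feasible schedule that completes each co-flow $j$ by time $R(\ell_j)$.*

**Averaging over Twelve Plans.** We write $R^{(p)}(\ell)$ for the function $R(\ell)$ of plan $p$.

**Lemma 5.** *There are twelve plans, using only steps of sizes 2 and 3, such that*
$$\sum_{p=1}^{12}R^{(p)}(\ell)\le17\ell\qquad\text{for all }\ell\ge2 .$$

*Proof.* Take $2,3,2,2,3$ copies of openings I, II, III, IV, V, respectively. Extend both copies of I by a step of size 3, which gives $\theta_3=9$ and $R_3=10$. Table 2 proves the claim for $\ell<7$.

| $\ell$ | I (×2) | II (×3) | III (×2) | IV (×2) | V (×3) | Sum | $17\times$ left endpoint |
|---|---|---|---|---|---|---|---|
| $[2,3)$ | 3 | 3 | 1 | 1 | 5 | 34 | 34 |
| $[3,\frac{11}3)$ | 3 | 3 | 5 | 5 | 5 | 50 | 51 |
| $[\frac{11}3,4)$ | 3 | 7 | 5 | 5 | 5 | 62 | $62\frac13$ |
| $[4,5)$ | 6 | 7 | 5 | 5 | 5 | 68 | 68 |
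| $[5,\frac{28}5)$ | 6 | 7 | 8 | 9 | 5 | 82 | 85 |
| $[\frac{28}5,6)$ | 6 | 7 | 8 | 9 | 9 | 94 | $95\frac15$ |
| $[6,7)$ | 10 | 7 | 8 | 9 | 9 | 102 | 102 |

**Table 2.** The values $R(\ell)$ for small levels.

We continue by induction on an integer $k\ge6$, maintaining two properties:

- The sum on $[k,k+1)$ equals $17k$.
- The last threshold defined so far is the first one above $k$. It equals $k+1$ in five plans, $k+2$ in five plans, and $k+3$ in two plans.

Both hold for $k=6$. The threshold is 7 for II and III, 8 for IV and V, and 9 for I.

Consider the five plans with threshold $k+1$. Extend three of them by a step of size 2 and two of them by a step of size 3. Now five plans have threshold $k+2$, five have $k+3$, and two have $k+4$. On $[k+1,k+2)$, the sum is larger by $3\cdot3+2\cdot4=17$. ∎

If the demands and release times are given in unary, these plans already yield the ratio $17/6$. For binary input, we lengthen the late blocks.

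**Lemma 6.** *Let $N\ge18$ be an integer, and consider a plan that uses only steps of sizes 2 and 3. There is a plan with $O(N\log H)$ thresholds up to $2H$ whose function $R'$ satisfies*
$$R'(\ell)=R(\ell)\ \ \text{ for }\ell\le N,\qquad R'(\ell)\le R(N)+\tfrac43(\ell-N)+\tfrac{8\ell}{N}\ \ \text{ for }\ell\ge N .$$

*Proof.* See Appendix B.1.

**Proof of Theorem 1.** Apply Lemma 6 to the twelve plans of Lemma 5. Solve the LP, run Algorithm 1 for each plan, and return the cheapest schedule.

For $\ell\le N$, the twelve values $R'(\ell)$ add up to at most $17\ell$. For $\ell\ge N$, they add up to at most
$$17N+16(\ell-N)+96\ell/N\le(17+96/N)\,\ell .$$
By Corollary 1, the average cost of the twelve schedules is at most
$$\frac{17+96/N}{12}\sum_jw_j\cdot2C_j\le\Big(\frac{17}6+\frac{16}N\Big)OPT .$$
Choose $N\ge\max\{18,16/\varepsilon\}$. The value $N=2400$ gives the ratio 2.84. Appendix B shows that the running time is polynomial. ∎

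**Proof of Theorem 2.** Use opening I followed by steps of size 2. Then $\theta_b=2b+2$ and $R_b=3b$ for all $b\ge1$. A flow of class $b$ has level $\ell\ge2b$, so $R(\ell)\le\frac32\ell$. Lemma 6 gives $R'(\ell)\le(\frac32+\frac8N)\ell$ for all $\ell\ge 2$. By Corollary 1, co-flow $j$ completes by time $(3+16/N)C_j$. Choose $N$ as before. ∎

## References

1. S. Ahmadi, S. Khuller, M. Purohit, and S. Yang. On scheduling coflows. In *IPCO*, 2017.
2. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.
3. M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068, 2026.
4. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
5. M. Chowdhury and I. Stoica. Coflow: A networking abstraction for cluster applications. In *HotNets*, 2012.
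6. T. Fukunaga. Integrality gap of time-indexed linear programming relaxation for coflow scheduling. In *APPROX/RANDOM*, 2022.
7. T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *Journal of the ACM*, 23(4):665–679, 1976.
8. S. Im, B. Moseley, K. Pruhs, and M. Purohit. Matroid coflow scheduling. In *ICALP*, 2019.
9. H. Jahanjou, R. Rajaraman, and D. Stalfa. Scheduling flows on a switch to optimize response times. In *SPAA*, 2020. arXiv:2005.09724.
10. Z. Qiu, C. Stein, and Y. Zhong. Minimizing the total weighted completion time of coflows in datacenter networks. In *SPAA*, 2015.
11. M. Queyranne and M. Sviridenko. A $(2+\varepsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. *Journal of Algorithms*, 45(2):202–212, 2002.
12. L. Rohwedder and L. Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. In *ICALP*, 2025. arXiv:2502.21197.
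13. S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In *CCC*, 2013.
14. M. Shafiee and J. Ghaderi. An improved bound for minimizing the total weighted completion time of coflows in datacenters. *IEEE/ACM Transactions on Networking*, 26(4):1674–1687, 2018.

## A Analysis of the Rounding Algorithm

This section proves Theorem 3. We maintain a fractional assignment $z$, initially $y$, whose support never grows. Let $F_e=\{b:z_{e,b}>0\}$. By (a), every edge with $0\in F_e$ has $F_e\subseteq\{0,1\}$.

Call $e$ a *side edge* if $F_e=\{0,1\}$, and call $v$ *full* if $\lambda_{v,0}(z)=1$. If a full vertex has a side edge, then it has at least two, and none of its edges has $F_e=\{0\}$.

For $b\ge1$, let $m_{v,b}$ be the number of edges $e\in\delta(v)$ with $b\in F_e$. We reduce this number by one if $b=1$ and $v$ is a full vertex with a side edge. The pair $(v,b)$ is *critical* if $m_{v,b}>\kappa_{v,b}$. We maintain the invariant
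$$\lambda_{v,0}(z)\le1\ \text{ for all }v,\qquad \lambda_{v,b}(z)\le\lambda_{v,b}(y)\ \text{ for all critical }(v,b).$$

**One iteration.** Choose a critical pair $p$. Consider the polytope of fractional assignments $z'$ whose support is contained in that of $z$ and which satisfy

- $\lambda_{v,0}(z')\le1$ for all $v$, with equality for the vertices that are currently full;
- $\lambda_{v,b}(z')\le\lambda_{v,b}(y)$ for all critical pairs $(v,b)\ne p$.

Replace $z$ by an extreme point $z'$ that minimizes the load of $p$. The old point $z$ lies in the polytope, so the load of $p$ does not increase.

Full vertices stay full, and no $m_{v,b}$ increases. The only case to check is a full vertex that loses all its side edges. Then one of them has moved entirely to block 0, which compensates for the lost reduction. Hence no new pair becomes critical, and the invariant is preserved.

**Claim.** *In each iteration, the support shrinks or a new vertex becomes full.*

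*Proof.* Suppose not. Then $z'$ has the same support, full vertices and critical pairs as $z$. Let $D$ be the space of vectors on this support whose entries sum to zero for each edge. We have
$$\dim D=\sum_e(|F_e|-1)=\sum_v\tfrac12N_v,\qquad\text{where } N_v=\sum_{e\in\delta(v)}(|F_e|-1).$$

For each vertex $v$, we impose at most $N_v/2$ homogeneous equations on $D$, and strictly fewer at the vertex of $p$. These equations will fix the loads of the critical pairs at $v$ other than $p$. They will also fix the load of block 0 if $v$ is full. Some nonzero vector of $D$ then satisfies all the equations, and $z'$ can be moved slightly along it in both directions. This contradicts the extremality of $z'$.

Fix $v$. Suppose first that $v$ is full and has side edges. We use one equation to fix their total load in block 0, which also fixes their total load in block 1. These edges contribute at least 2 to $N_v$, so they pay for this equation. We set them aside. If $v$ is full and has no side edge, then its load in block 0 comes from one edge with $F_e=\{0\}$ and is fixed already.

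Let $E_v$ be the set of edges at $v$ that were not set aside. For $b\ge0$, put
$$\sigma_b=\sum_{e\in E_v:\ b\in F_e}(1-z'_{e,b})\ge0,\qquad n_v=\sum_b\sigma_b=\sum_{e\in E_v}(|F_e|-1).$$
Note that $n_v$ is an integer. It remains to use at most $n_v/2$ further equations, and strictly fewer at the vertex of $p$.

For $b\ge1$, we have $\sigma_b=m_{v,b}-\lambda_{v,b}(z')$. Indeed, if edges were set aside, they satisfy $\sum(1-z'_{e,1})=\sum z'_{e,0}=1$, which matches the reduction in $m_{v,1}$. So every critical pair $(v,b)$ has
$$\sigma_b\ge\kappa_{v,b}+1-\lambda_{v,b}(y)\ge2-\big(\lambda_{v,b}(y)-\kappa_{v,b}+1\big)_+ .$$
Let $k$ be the number of critical pairs at $v$. By (b), their values $\sigma_b$ add up to at least $2k-1$. In particular, $n_v\ge2k-1$. There are three cases.

1. *The pair $p$ is at $v$.* We fix the other $k-1$ critical loads. This uses $k-1<n_v/2$ equations.
2. *The pair $p$ is not at $v$, and $n_v\ge2k$.* We fix all $k$ critical loads.
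3. *The pair $p$ is not at $v$, and $n_v=2k-1$.* Then $\sigma_b=0$ for every noncritical block, including block 0. So every edge of $E_v$ with $|F_e|\ge2$ is supported on critical blocks only. The total load of $E_v$ on the critical blocks is therefore constant along $D$, and $k-1$ equations fix all $k$ critical loads. ∎

By the claim, no critical pair is left after polynomially many iterations. The coefficients of each linear program come from the original input, so every iteration takes polynomial time.

**The final assignment.** The values $z_{e,0}$ form a fractional matching in a bipartite graph. The bipartite matching polytope is integral [4], so the support of these values contains a matching that covers all full vertices. We compute such a matching and assign it to block 0.

This matching contains every edge with $F_e=\{0\}$, since such an edge is the only candidate at its endpoints. It also contains one side edge at every full vertex that has side edges.

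Assign each remaining edge to any block $b\ge1$ in $F_e$. Then the degree of $v$ in block $b$ is at most $m_{v,b}\le\kappa_{v,b}$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 6

Keep the plan up to its first threshold $\theta^*>N$. The corresponding block ends at $R^*=R(N)$. From then on, set
$$k_b=\lceil T_{b-1}/N\rceil,\qquad T_b=T_{b-1}+3k_b,\qquad R_b=R_{b-1}+4k_b .$$

The first two conditions of (5) are immediate. For the third, note that $R_b-T_b\ge T_b/3-1$ holds for $b=2$ in every opening. Each later block preserves this inequality, because it increases $R_b-T_b$ by at least a third of the increase in $T_b$. Since $T_{b-1}\ge N\ge18$,
$$3k_b\le T_{b-1}/6+3\le T_{b-1}/3+1\le R_{b-1}-T_{b-1}+2 .$$
This is the third condition of (5).

Each new block multiplies $T_b$ by at least $1+3/N$, which gives the bound on the number of thresholds.

Levels below $\theta^*$ keep their value $R(\ell)$, and this value is $R^*$ on $[N,\theta^*)$. If $\ell\ge\theta^*$ has class $b$, then $T_{b-1}<\theta_{b-1}\le\ell$. Hence
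$$R_b=R^*+\tfrac43(\theta_{b-1}-\theta^*)+4k_b\le R^*+\tfrac43(\ell-N)+4\Big(\frac{\ell}{N}+1\Big)\le R^*+\tfrac43(\ell-N)+\frac{8\ell}N .\qquad ∎$$

### B.2 A Relaxation of Polynomial Size

Let $\Gamma\subseteq\{1,\dots,H\}$ consist of $1,\dots,8$, the value $H$, all values $r_j+1$, and all values $T_b\le H$ of the plans in use. By Lemma 6, $\Gamma$ has polynomial size.

For $t\in\Gamma$, let $h_t$ be the function on $[1,H]$ that equals 1 at $t$, equals 0 at the other points of $\Gamma$, and is linear between consecutive points of $\Gamma$. Put $c_t=\sum_{s=1}^Hh_t(s)$. This is a sum of at most two arithmetic series, so it is easy to compute.

The program $\mathbf{LP_2}$ is obtained from $\mathbf{LP_1}$ by keeping only the variables with $t\in\Gamma$ and replacing the capacity constraints by
$$\sum_{f\in\delta(v)}d_f\,x_{f,t}\le c_t\qquad\forall v,\ \forall t\in\Gamma .$$

*It is a relaxation.* Given a solution $(x,C)$ of $\mathbf{LP_1}$, put $x'_{f,t}=\sum_sh_t(s)x_{f,s}$. The identities $\sum_th_t(s)=1$ and $\sum_tt\,h_t(s)=s$ show that the total and the mean of each flow are preserved. The new capacity constraints follow from the old ones. Since $r_f+1\in\Gamma$, we have $x'_{f,t}=0$ for $t\le r_f$. So $(x',C)$ is feasible for $\mathbf{LP_2}$.

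*The analysis still applies.* Inequality (2), the release constraints and the bound $C_f\ge r_f+1$ are unchanged. If $\rho\ge0$ is linear between consecutive points of $\Gamma$, then
$$\sum_{f\in\delta(v)}d_f\langle\rho,f\rangle\le\sum_{t\in\Gamma}c_t\,\rho(t)=\sum_{s=1}^H\rho(s)\le|\rho| ,$$
so (1) holds for $\rho$. Section 4 uses the capacity constraints only through (1). It applies (1) only to linear combinations of the functions $\rho_{T_b}$ and of functions supported on $\{1,\dots,5\}$. All of these are linear between consecutive points of $\Gamma$.

### B.3 Large Demands

For each flow $f$ and block $b$, assign $\lfloor d_fy_{f,b}\rfloor$ units of $f$ to block $b$ in advance. The number $q_f$ of remaining units is the sum of the fractional parts of the values $d_fy_{f,b}$, so $q_f\le B$. If $q_f>0$, create $q_f$ parallel edges. Give each of them the vector of these fractional parts divided by $q_f$.

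For $b\ge1$, let $\kappa_{v,b}$ be $\kappa_b$ minus the number of units assigned in advance to block $b$ at port $v$. The differences $\lambda_{v,b}-\kappa_{v,b}$ are unchanged, so (b) still holds. Condition (a) also still holds. If a unit was assigned in advance to block 0, then no remaining edge at its endpoints has a positive value in block 0.

We therefore apply Theorem 3 to a graph with polynomially many edges. Lemma 1 then schedules each block, including the units assigned in advance, in polynomial time. ∎
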